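# Learning Parities from Reshuffled Data: Nearly Quadratic Memory Is Necessary for $o(\log^2 n)$ Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-epoch training reads a fixed dataset several times, usually in a new order each time. Memory lower bounds for multi-pass learning, in contrast, traditionally assume that the order never changes. We prove a lower bound for parity learning that holds for every data-independent order. A learner that reads each of $N$ examples at most $q$ times and predicts an $n$-bit parity needs

$$\frac{n^2}{2^{O(\sqrt q)}\log^2 N}-n\log n$$

bits or qubits of memory. Hence, with $2^{n^{o(1)}}$ examples, $o(\log^2 n)$ reshuffled epochs save at most a factor $n^{o(1)}$ over the memory of Gaussian elimination. The $\log^2 n$ range matches that of the best lower bounds we know for oblivious branching programs on explicit decision problems. The proof reduces learning to a number-on-forehead communication problem. For that problem, we show that $k$ players need $m^2/2^{O(k)}$ bits to decide whether $k$ subspaces span $\mathbb F_2^m$.

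## 1 Introduction

*Memory-bounded learning* studies what can be inferred from data by an algorithm that cannot store it. The question matters whenever the dataset is kept on a disk or spread over many devices, while the learner holds only a model and an optimizer state.

We consider the central problem of this area, parity learning. A secret $x$ is uniform in $\mathbb F_2^n$, and the dataset is

$$\zeta_i=(a_i,\langle a_i,x\rangle),\qquad i=1,\dots,N, \tag{1}$$

where the $a_i\in\mathbb F_2^n$ are independent and uniform. The learner must predict the label of a fresh point. Gaussian elimination does so with $O(n)$ examples and $O(n^2)$ bits. Raz (2016) proved that a one-pass learner needs either $\Omega(n^2)$ bits or exponentially many examples.

Our focus is the *order in which examples are read again*. The multi-pass extensions of Raz's theorem reviewed in Section 3 let the learner see the same stream repeatedly. Practical training instead permutes the data before every epoch, or draws examples from the dataset with replacement. We ask whether this freedom allows efficient learning with much less memory.

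Two difficulties arise. First, a new order puts new groups of examples next to each other. After a sufficiently large multiple of $\log N$ random epochs, every pair of examples has appeared in the same half of some epoch. This is the scale at which the usual way of dividing the data between two parties stops working. Second, lower bounds for general read orders fix all inputs outside a few small sets. In a learning problem, the fixed examples already determine $x$.

We address the first difficulty with a multiparty argument. We address the second by replacing the single secret with many secrets, among which $x$ stays hidden.

## 2 Contributions

- We prove a memory lower bound for all data-independent schedules that read each example at most $q$ times (Theorem 6.1). The loss is $2^{O(\sqrt q)}$, so the bound stays nearly quadratic for every $q=o(\log^2 n)$. The learner may be quantum and may know the whole schedule in advance.
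- We derive bounds for reshuffled epochs, for sampling with replacement from a fixed dataset, and for the total number of reads (Corollary 6.2).
- We prove a number-on-forehead lower bound for matrix rank that is quadratic for every fixed number of players and allows only exponentially small advantage (Theorem 6.3 and Corollary 6.4).

## 3 Related Work

### 3.1 Memory–Sample Lower Bounds

Raz (2016) proved a conjecture of Steinhardt et al. (2016). For two passes, Garg et al. (2019) showed that a learner needs $\Omega(n^{3/2})$ bits or $2^{\Omega(\sqrt n)}$ examples. Lyu et al. (2023) obtained $n^2/c_q$ bits or $\exp(n/c_q)$ examples for $q$ passes, where $c_q=O(100^{3^q})$. Both proofs let a later pass rerun the earlier ones alongside itself, which requires a common order.

A recent preprint (arXiv:2612.46031) treats polynomially many passes in that model. It shows, for instance, that linear memory takes $\Theta(n)$ passes. For one pass, Liu et al. (2023) allowed a small linear number of qubits, and arXiv:2612.45339 allows quadratically many. Within their models, the strongest of these results exclude more examples than ours. They do not cover reshuffling.

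### 3.2 Oblivious Branching Programs

Alon and Maass (1988) bounded the length of oblivious programs through two-party communication. Babai et al. (1992) used number-on-forehead communication to reach $\Omega(\log^2 n)$ reads per variable on average. Beame and Vee (2002) reached the same order for general programs over large domains.

We take two tools from this line: the assignment of time intervals to players (Lemma D.2) and the repeated Cauchy–Schwarz inequality (Lemma B.1). Our recursion on the dataset is similar in spirit to the analysis of the generator of Impagliazzo et al. (1994).

### 3.3 Communication Complexity of Rank

Sun and Wang (2012), Li et al. (2014), and Sherstov and Storozhenko (2024) proved quadratic lower bounds for rank with two players. The latter two also treat many players with private inputs. We follow their use of the generalized discrepancy method with a witness that depends only on rank. Our players see all inputs but one, so a different discrepancy estimate is needed.

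In the number-on-forehead model, Raz (2000) proved an $\Omega(m/2^k)$ bound for an entry of a product of $m\times m$ matrices. Gowers and Viola (2019) studied products in groups. A bound linear in the dimension would not give us superlinear memory.

### 3.4 Random Reshuffling

Permuting the data before each epoch is standard practice (Bottou, 2012), and it provably speeds up gradient methods in several regimes (Mishchenko et al., 2020). Our results limit what any update rule can gain from it in memory.

## 4 Notation and Assumptions

We write $\mathbb F=\mathbb F_2$ and $[N]=\{1,\dots,N\}$. The symbol $\log$ denotes the binary logarithm. A *schedule* is a sequence $\sigma\in[N]^T$, and step $t$ reads $\zeta_{\sigma_t}$.

**Assumption 4.1.** The learner keeps $s\ge1$ qubits between steps. At step $t$ it applies an arbitrary quantum channel determined by $t$ and $\zeta_{\sigma_t}$. At the end it receives a fresh uniform $a$ and makes a measurement, depending on $a$, to guess $\langle a,x\rangle$.

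This includes every classical randomized learner with $s$ bits. Computation within a step is unrestricted.

**Assumption 4.2.** The schedule, channels and measurements are determined by a random seed that is independent of the secret and the data. The seed is not charged to the memory. For every seed, all but at most $n/8$ examples are read at most $q$ times.

Thus $q$ epochs in any data-independent orders are allowed, together with unlimited replay of $n/8$ examples. The next quantity is the subject of our induction.

**Definition 4.3 (Advantage).** Fix $\sigma$ and $s$. For a set $S$ of indices, an *$(S,d)$-test* applies one channel on $s$ qubits per step and then accepts or rejects. The channel at step $t$ may depend on $\zeta_{\sigma_t}\in\mathbb F^{d+1}$ if $\sigma_t\in S$, and is fixed otherwise. We let $\operatorname{Adv}(S,d)$ be the supremum, over such tests, of the absolute difference in acceptance probability between parity examples (1) in dimension $d$ and independent uniform examples.

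By averaging, a test chosen with randomness independent of its input also has advantage at most $\operatorname{Adv}(S,d)$. We call such randomness *public*.

**Definition 4.4 (Cost).** A *cylinder product* is a function $\prod_{l=1}^k\phi_l(\xi_1,\dots,\xi_k)$, where each $\phi_l$ is complex-valued, has modulus at most $1$, and does not depend on $\xi_l$. A function has *cost at most $c$* if it is a linear combination of cylinder products whose coefficients have absolute sum at most $2^c$.

In a number-on-forehead protocol, player $l$ sees every input except $\xi_l$. The indicator of each transcript is a cylinder product. So the acceptance probability of a $c$-bit protocol has cost at most $c$.

## 5 Description of the Reduction

We bound the advantage on a set $S$ by the advantage on smaller sets. One round has three parts.

**Dividing time.** We find disjoint sets $A_1,\dots,A_k\subseteq S$ and cut the schedule into a few intervals, each of which avoids at least one $A_l$. Every $A_l$ can be given about a $(1-1/k)^q/k$ fraction of $S$.

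**Using many secrets.** We write an example as $(a,b)\in\mathbb F^d\times\mathbb F^m$. Fix subspaces $R_1,\dots,R_k\subseteq\mathbb F^m$. For a subspace $V\subseteq\mathbb F^m$, let $\mathcal H_V$ be the following distribution of datasets:

$$b_i=Xa_i+e_i,\qquad e_i\text{ uniform in }\begin{cases}V+R_l,& i\in A_l,\\ V,& i\in S\setminus\bigcup_l A_l.\end{cases} \tag{2}$$

Here $X\in\mathbb F^{m\times d}$ and the $a_i$ are uniform, and all draws are independent.

Let $R=\sum_l R_l$. We show that a test separating $\mathcal H_{\{0\}}$ from $\mathcal H_R$ yields a test on some $S\setminus A_l$. If $R=\mathbb F^m$, then $\mathcal H_R$ is uniform. If $R$ is a hyperplane, then its examples satisfy one hidden linear equation.

**Simulating the learner.** Under $\mathcal H_{\{0\}}$, only the examples in $A_l$ depend on $R_l$. A player who sees all subspaces except $R_l$ can therefore run every interval that avoids $A_l$. The matrix $X$ can be public, since it says nothing about whether the subspaces span $\mathbb F^m$. We generate the subspaces from the following problem.

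**Definition 5.1 (Affine chain).** Let $k\ge2$, let $\rho$ be a positive multiple of $8^{k-1}$, and set

$$u=32^k\rho,\qquad v=u+\rho,\qquad z=k(u+v)\le 2^{7k}\rho .$$

The inputs are $\xi_1=M_1\in\mathbb F^{u\times v}$ and $\xi_l=(G_l,Y_l)\in \mathrm{GL}_u(\mathbb F)\times\mathbb F^{u\times v}$ for $2\le l\le k$. Put

$$M_l=G_lM_{l-1}+Y_l,\qquad M(\xi)=M_k .$$

For $j\in\{0,1\}$, let $\nu_j$ be the uniform distribution on inputs with $\operatorname{rank}M(\xi)=u-j$.

Dividing time loses a factor $2^{O(q/k)}$ up to polynomial terms, and the communication bound loses $2^{O(k)}$. We balance them with $k=\lceil\sqrt q\rceil$. With two players, the same argument would stop at $q=O(\log n)$.

## 6 Lower Bounds

We begin with the main result.

**Theorem 6.1.** *Let $n,N,q\ge2$, and let Assumptions 4.1 and 4.2 hold. If*

$$s+n\log n\le\frac{n^2}{2^{36\lceil\sqrt q\rceil}\log^2N}, \tag{3}$$

*then the learner predicts correctly with probability at most $\frac12+2^{-\sqrt n}$.*

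Call a learner *successful* if it predicts correctly with probability at least $2/3$. For $q=o(\log^2n)$ and $2n\le N\le2^{n^{o(1)}}$, the theorem and Gaussian elimination show that the least memory of a successful $q$-epoch learner is $n^{2-o(1)}$. We have not optimized the constants.

The next statement specializes the theorem to common access patterns. Under sampling with replacement, the largest number of reads of an example grows with $N$ even in a single epoch. The dependence on $q$ therefore matters there too.

**Corollary 6.2.** *Fix $\delta\in(0,1)$ and let $n$ be sufficiently large. Consider a successful learner that satisfies Assumption 4.1 and has a data-independent schedule.*

1. *If it makes passes in arbitrary orders, with $s\le n^{2-\delta}$ and $N\le2^{n^{\delta/4}}$, then it makes more than $(\delta\log n/80)^2$ passes.*
2. *If it makes $\tau N$ independent uniform draws from the dataset, with $\tau+\log N=o(\log^2n)$, then $s\ge n^{2-o(1)}$.*
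3. *If $s\le n^{2-\delta}$, then it makes $T=\Omega(\delta^2n\log^2n)$ reads, whatever the value of $N$.*

These results rest on the following bound for the affine chain. Its exponentially small error is what lets us repeat the reduction.

**Theorem 6.3.** *In Definition 5.1, every function $P$ with values in $[0,1]$ and cost at most $\rho^2$ satisfies*

$$\left|\mathbb E_{\nu_0}P-\mathbb E_{\nu_1}P\right|\le23\cdot2^{-\rho}.$$

**Corollary 6.4.** *Let $k\ge2$ and $m\ge2^{10k}$. A randomized number-on-forehead protocol that decides whether $k$ subspaces sum to $\mathbb F^m$, with error at most $1/3$, uses more than $m^2/2^{14k+2}$ bits.*

For fixed $k$ this is optimal up to a constant, since one subspace can be sent with $m^2$ bits.

*Remark 6.5.* Theorem 6.1 also holds when each label is flipped independently, since the flips can be included in the seed. It also bounds the probability of recovering $x$ by $2^{1-\sqrt n}$, since recovery with probability $p$ gives prediction with probability $(1+p)/2$.

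## 7 Conclusion and Future Work

We have shown that no data-independent ordering of $o(\log^2n)$ epochs allows parities to be learned from polynomially many examples with $n^{2-\Omega(1)}$ memory.

Our proof does not reach polynomially many epochs, exponentially many examples, or orders that depend on the data. The first of these appears the hardest. Extending our method past $\log^2n$ epochs would call for number-on-forehead bounds with more than logarithmically many players, which is a long-standing open problem. For random reshuffling, one might avoid this by using the fact that future orders are unknown to the learner.

# Appendix

## A Notation

| Symbol | Description |
|---|---|
| $n$, $N$ | dimension of the secret and number of examples |
| $s$, $q$ | memory and number of reads per example |
| $k$, $B$ | number of players and number of time intervals |
| $\rho$, $u$, $v$ | parameters of the affine chain |
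| $z$ | dimension used up by one round of the reduction |
| $A_l$, $R_l$ | examples and subspace hidden from player $l$ |

For $g:\mathbb F^{u\times v}\to\mathbb R$, norms are taken under the uniform distribution. The Fourier coefficients are $\widehat g(U)=\mathbb E_M\,g(M)(-1)^{\langle U,M\rangle}$, where $\langle U,M\rangle=\operatorname{tr}(U^\top M)$. We use the inequality $\prod_{i\ge1}(1-2^{-i})>1/4$. It implies that $\mathbb F^u$ has at most $4\cdot2^{\kappa(u-\kappa)}$ subspaces of dimension $\kappa$.

## B Discrepancy Bounds

Throughout this section, the parameters are those of Definition 5.1. The first lemma turns small Fourier coefficients into small correlation with cylinder products.

**Lemma B.1.** *Suppose that $\|g\|_{2^k}\le1$ and $\widehat g(U)^2\le2^{-\rho u/2}$ for all $U$. Then, for uniform $\xi$ and every cylinder product $\phi$,*

$$\left|\mathbb E\,g(M(\xi))\phi(\xi)\right|\le2^{-4\rho u/16^k}.$$

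*Proof.* Put $g_0=g$. For $1\le t\le k-1$, define the random function

$$g_t(M)=g_{t-1}(GM+Y)\,g_{t-1}(G'M+Y'),$$

where $(G,Y)$ and $(G',Y')$ are fresh independent copies of $\xi_{k+1-t}$.

The factor $\phi_k$ does not depend on $\xi_k$. Cauchy–Schwarz removes it and duplicates $\xi_k$:

$$\left|\mathbb E\,g(M_k)\phi\right|^2\le\mathbb E_{\xi_k,\xi_k'}\Big|\mathbb E_{\xi_1,\dots,\xi_{k-1}}\,g_1(M_{k-1})\prod_{l<k}\phi_l(\cdot,\xi_k)\overline{\phi_l(\cdot,\xi_k')}\Big|.$$

For fixed $\xi_k,\xi_k'$, the last product is a cylinder product in $k-1$ inputs. Repeating this step and using Jensen's inequality gives

$$\left|\mathbb E\,g(M(\xi))\phi(\xi)\right|^{2^{k-1}}\le\mathbb E\,|\widehat g_{k-1}(0)|. \tag{4}$$

Each $g_t$ is a product of $2^t$ copies of $g$, each composed with a bijection. By Hölder's inequality, $\|g_t\|_2\le\|g\|_{2^{t+1}}^{2^t}\le1$.

Let $r_t=\rho/8^t$, which is a positive integer. We claim that

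$$\mathbb E\,\widehat g_t(\Theta)^2\le2^{-r_tu/2}\qquad\text{for every }\Theta. \tag{5}$$

The case $t=0$ is the hypothesis. For $t\ge1$, write $f=g_{t-1}$ and $r=r_t$. Then

$$\widehat g_t(\Theta)=\sum_{G^\top U+G'^\top U'=\Theta}\widehat f(U)\widehat f(U')(-1)^{\langle U,Y\rangle+\langle U',Y'\rangle}.$$

Parseval's identity in $(Y,Y')$ yields

$$\mathbb E\left[\widehat g_t(\Theta)^2\mid f\right]=\sum_{U,U'}\widehat f(U)^2\widehat f(U')^2\Pr\left[G^\top U+G'^\top U'=\Theta\right].$$

If $\operatorname{rank}U\ge r$, then $G^\top$ sends $r$ independent columns of $U$ to a uniformly random independent $r$-tuple. In that case the probability is at most $\prod_{i<r}(2^u-2^i)^{-1}\le2^{-r(u-1)}$. Since $\|f\|_2\le1$, we obtain

$$\mathbb E\left[\widehat g_t(\Theta)^2\mid f\right]\le\sum_{\operatorname{rank}U<r}\widehat f(U)^2+2^{-r(u-1)}.$$

At most $2^{r(u+v)}\le2^{3ru}$ matrices have rank below $r$. By induction, each contributes at most $2^{-4ru}$ in expectation. Hence

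$$\mathbb E\,\widehat g_t(\Theta)^2\le2^{-ru}+2^{-r(u-1)}\le2^{-ru/2},$$

where we used $u\ge4$. This proves (5).

The right side of (4) is therefore at most $2^{-\rho u/(4\cdot8^{k-1})}$. Taking the $2^{k-1}$-th root completes the proof. ∎

We apply this lemma to a combination of the following densities. For $0\le j\le u$, choose a uniform $j$-dimensional subspace $K\subseteq\mathbb F^u$, and draw the columns of $M$ independently and uniformly from $K^\perp$. Let $\mu_j$ be the density of $M$ with respect to the uniform distribution.

**Lemma B.2.** *The value $\mu_j(M)$ depends only on the rank of $M$. If $U$ has rank $r$, then*

$$\widehat\mu_j(U)=\prod_{i=0}^{r-1}\frac{2^j-2^i}{2^u-2^i}. \tag{6}$$

*Moreover, for $p=2^k$ and $j\le2\rho$, we have $\|\mu_j\|_p\le2\cdot2^{(p+2)\rho^2}$.*

*Proof.* Given $K$, the character indexed by $U$ has mean $1$ if all columns of $U$ lie in $K$, and mean $0$ otherwise. The probability of this containment is (6).

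Let $\kappa=u-\operatorname{rank}M$. Then

$$\mu_j(M)=2^{jv}\Pr\left[K\subseteq\ker M^\top\right]\le2^{jv}2^{j(\kappa-u)}=2^{j(\kappa+\rho)},$$

and the probability depends only on $\kappa$. By a union bound over subspaces, a uniform $M$ has $\dim\ker M^\top\ge\kappa$ with probability at most $4\cdot2^{\kappa(u-\kappa)-\kappa v}\le4\cdot2^{-\kappa^2}$. Completing the square gives

$$\|\mu_j\|_p^p\le4\cdot2^{pj\rho}\sum_{\kappa\ge0}2^{pj\kappa-\kappa^2}\le16\cdot2^{pj\rho+p^2j^2/4}.$$

The last claim follows from $p\ge4$ and $j\le2\rho$. ∎

The coefficient (6) is a polynomial of degree $r$ in $2^j$. We can therefore cancel all low-rank coefficients by interpolation.

**Lemma B.3.** *Let $J=\{\rho+1,\dots,2\rho\}$. There are reals $(\lambda_j)_{j\in J}$ with $\sum_j|\lambda_j|\le20\cdot2^{-\rho}$ such that every polynomial $f$ of degree below $\rho$ satisfies*

$$f(2)-f(1)=\sum_{j\in J}\lambda_jf(2^j).$$

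*Proof.* Let $L_j$ be the Lagrange basis polynomials for the nodes $2^j$, $j\in J$. The identity holds with $\lambda_j=L_j(2)-L_j(1)$. We have

$$|L_j(0)|=\prod_{i\in J,\ i\ne j}\frac1{|1-2^{j-i}|}\le4\prod_{i=1}^{j-\rho-1}\frac1{2^i-1},$$

so $\sum_j|L_j(0)|\le4\left(1+1+\frac13+\frac1{21}+\cdots\right)<10$.

All nodes are at least $4$. For $t\in[1,2]$, this gives $|L_j(t)|\le|L_j(0)|$ and

$$|L_j'(t)|\le|L_j(t)|\sum_{i\in J}\frac1{2^i-t}\le2\cdot2^{-\rho}|L_j(0)|.$$

Integrating over $[1,2]$ and summing over $j$ proves the bound. ∎

## C Proof of the Communication Lower Bounds

*Proof of Theorem 6.3.* Put $p=2^k$ and

$$g=\mu_1-\mu_0-\sum_{j\in J}\lambda_j\mu_j .$$

By Lemmas B.2 and B.3, $\widehat g(U)$ depends only on the rank of $U$ and vanishes when that rank is below $\rho$. The same lemmas give

$$\|g\|_p\le24\cdot2^{(p+2)\rho^2}\le2^{3p\rho^2}.$$

Let $\tilde g=2^{-3p\rho^2}g$, so that $\|\tilde g\|_2\le\|\tilde g\|_p\le1$. Each rank between $\rho$ and $u$ is shared by at least $2^{\rho(u-1)}$ matrices. By Parseval's identity, every squared Fourier coefficient of $\tilde g$ is at most $2^{-\rho(u-1)}\le2^{-\rho u/2}$.

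Thus Lemma B.1 applies to $\tilde g$. Since $4\rho u/16^k=4p\rho^2$ and $P$ has cost at most $\rho^2$,

$$\left|\mathbb E\,P(\xi)g(M(\xi))\right|\le2^{\rho^2+3p\rho^2-4p\rho^2}\le2^{-\rho}.$$

For uniform $\xi$, the matrix $M(\xi)$ is uniform. So $\mu_j(M(\xi))$ is a probability density, and $P_j=\mathbb E\,P(\xi)\mu_j(M(\xi))$ lies in $[0,1]$. It follows that

$$|P_1-P_0|\le2^{-\rho}+\sum_j|\lambda_j|\le21\cdot2^{-\rho}.$$

Finally, let $j\in\{0,1\}$. Under $\mu_j$, the columns fail to span $K^\perp$ with probability at most $2^{u-j-v}\le2^{-\rho}$. Conditioned on their spanning it, $\xi$ has law $\nu_j$, because $\mu_j$ depends only on rank. Hence $|P_j-\mathbb E_{\nu_j}P|\le2^{-\rho}$, and the theorem follows. ∎

Next we express the chain through subspaces, using the standard encoding of an iterated matrix product as a block linear system.

**Lemma C.1.** *There are subspaces $\widetilde R_l(\xi_l)\subseteq\mathbb F^z$, for $l\in[k]$, whose sum has codimension $u-\operatorname{rank}M(\xi)$.*

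*Proof.* Write $\mathbb F^z=(\mathbb F^u\times\mathbb F^v)^k$, and let $\iota_l$ be the inclusion of the $l$-th factor. For $l\ge2$, let $\Gamma_l(y',y)=(G_ly'+Y_ly,\ y)$. Define

$$\widetilde R_1=\{\iota_1(M_1y,y)+\iota_k(0,y''):y,y''\in\mathbb F^v\},$$

$$\widetilde R_l=\{\iota_{l-1}(t)+\iota_l(\Gamma_lt):t\in\mathbb F^{u+v}\}\qquad(l\ge2).$$

A vector $(w_1,\dots,w_k)$ is orthogonal to $\widetilde R_2,\dots,\widetilde R_k$ exactly when $w_{l-1}=\Gamma_l^\top w_l$ for all $l\ge2$. Such vectors are parametrized by $w_k=(\alpha,\beta)$.

We have $\Gamma_k\cdots\Gamma_2(M_1y,y)=(M(\xi)y,y)$. So such a vector is also orthogonal to $\widetilde R_1$ exactly when $\beta=0$ and $\alpha^\top M(\xi)=0$. The solutions form a space of dimension $u-\operatorname{rank}M(\xi)$. ∎

*Proof of Corollary 6.4.* Let $\rho$ be the largest multiple of $8^k$ with $2^{7k}\rho\le m$. Then $\rho\ge\max\{64,\ m/2^{7k+1}\}$ and $z\le m$. Use the subspaces of Lemma C.1, and add the remaining $m-z$ coordinate directions to the first one.

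A protocol with error $1/3$ separates $\nu_0$ from $\nu_1$ with advantage at least $1/3>23\cdot2^{-\rho}$. By Theorem 6.3, it uses more than $\rho^2$ bits. ∎

## D Proof of the Memory Lower Bound

In this section the schedule and the memory size are fixed. We start with the base case.

**Lemma D.1.** $\operatorname{Adv}(S,d)\le2^{|S|-d}$.

*Proof.* The vectors $(a_i)_{i\in S}$ are linearly dependent with probability at most $2^{|S|-d}$. When they are independent, their parity labels are independent and uniform. ∎

The following lemma is a version of the interval argument discussed in Section 3.2.

**Lemma D.2.** *Let $k\ge2$, $B=2^{9k}$ and $\gamma=2^{-4k}$. Suppose that $|S'|\ge B$ and that every index in $S'$ is read at most $k^2$ times. Then there are disjoint sets $A_1,\dots,A_k\subseteq S'$, each of size at least $\gamma|S'|$, and a partition of the schedule into $B$ intervals, each of which avoids some $A_l$.*

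*Proof.* Cut the schedule into $B$ possibly empty intervals, each with at most $\lceil k^2|S'|/B\rceil\le2k^2|S'|/B$ reads from $S'$. Give the intervals independent uniform colors in $[k]$. Let $I_l$ be the set of indices in $S'$ that are read in no interval of color $l$. Then

$$\mathbb E|I_l|\ge(1-1/k)^{k^2}|S'|\ge4^{-k}|S'|.$$

Changing one color changes $|I_l|$ by at most $2k^2|S'|/B$. By the Efron–Stein inequality, the variance of $|I_l|$ is at most $4k^4|S'|^2/B$. Chebyshev's inequality and $(2k)^5\le32^k$ give

$$\Pr\left[|I_l|<4^{-k}|S'|/2\right]\le\frac{16k^4\,16^k}{B}\le\frac1{2k}.$$

So some coloring has $|I_l|\ge4^{-k}|S'|/2$ for every $l$. Greedily choose disjoint sets $A_l\subseteq I_l$ of size $\lfloor4^{-k}|S'|/(2k)\rfloor$. This size is at least $4^{-k}|S'|/(4k)\ge\gamma|S'|$. ∎

We now show that noise placed on one set $A_l$ can be spread to all examples, at a price measured on $S\setminus A_l$.

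**Lemma D.3.** *Consider the distributions (2). Let $R=\sum_lR_l$ and $\alpha=\max_l\operatorname{Adv}(S\setminus A_l,d)$. For every $(S,d+m-1)$-test, the acceptance probabilities under $\mathcal H_{\{0\}}$ and $\mathcal H_R$ differ by at most $m\alpha$.*

*Proof.* The space $R$ has a basis of at most $m$ vectors, each of which lies in some $R_l$. It therefore suffices to bound by $\alpha$ the difference between $\mathcal H_V$ and $\mathcal H_{V+\langle r\rangle}$, for any $V$ and any $r\in R_l$.

We build an $(S\setminus A_l,d)$-test with inputs $(a_i,c_i)\in\mathbb F^d\times\mathbb F$. Publicly draw $X$, all the noises $e_i$, and the vectors $a_i$ for $i\in A_l$, as in $\mathcal H_V$. Run the given test on the examples $(a_i,b_i)$, where

$$b_i=\begin{cases}Xa_i+e_i+c_ir,& i\in S\setminus A_l,\\ Xa_i+e_i,& i\in A_l.\end{cases}$$

This uses the same schedule and no extra memory.

Suppose first that the $c_i$ are independent and uniform. Outside $A_l$, the term $c_ir$ adds the direction $r$ to the noise space. Inside $A_l$, the noise space already contains $r$. So the dataset has law $\mathcal H_{V+\langle r\rangle}$.

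Suppose next that $c_i=\langle a_i,x\rangle$. The matrix $X'=X+rx^\top$ is uniform and independent of $x$, the $a_i$ and the $e_i$. Outside $A_l$, we have $b_i=X'a_i+e_i$. Inside $A_l$, we have

$$b_i=X'a_i+\big(e_i+\langle a_i,x\rangle r\big).$$

Since $r\in R_l$, the term in parentheses is uniform in $V+R_l$, conditionally on all other draws. So the dataset has law $\mathcal H_V$.

The two acceptance probabilities therefore differ by at most $\operatorname{Adv}(S\setminus A_l,d)$. ∎

**Lemma D.4.** *Suppose that the schedule consists of $B$ intervals, each of which avoids some $A_l$. Suppose also that each $R_l$ is a function of $\xi_l$. Then the acceptance probability of a test under $\mathcal H_{\{0\}}$, as a function of $\xi$, has cost at most $2sB$.*

*Proof.* Draw $X$ and all the $a_i$. For every index $i$, also draw a table containing one uniform element of each subspace of $\mathbb F^m$, and take $e_i$ from this table. Cost bounds are preserved by averaging, so we may fix these draws.

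An example in $A_l$ is now a function of $\xi_l$, and all other examples are constant. An interval that avoids $A_l$ therefore applies a channel that does not depend on $\xi_l$.

At each boundary between intervals, expand the state in the $4^s$ matrix units $|y\rangle\langle y'|$. This writes the acceptance probability as a sum of at most $4^{sB}$ products, with one factor per interval. The first factor is an entry of a density matrix. Each middle factor is an entry of $\Phi(|y\rangle\langle y'|)$ for a channel $\Phi$. The last factor is $\operatorname{tr}\big(\Pi\,\Phi(|y\rangle\langle y'|)\big)$, where $0\preceq\Pi\preceq I$.

Channels do not increase the trace norm, so every factor has modulus at most $1$. Grouping the factors by the set that their interval avoids shows that each product is a cylinder product. ∎

The next lemma combines these facts into one round of the reduction.

**Lemma D.5.** *Let $A_1,\dots,A_k\subseteq S$ be disjoint, and let the schedule consist of $B$ intervals, each of which avoids some $A_l$. Take the parameters of Definition 5.1 with $\rho^2\ge2sB$. Then*

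$$\operatorname{Adv}(S,d+z)\le6(z+1)\max_l\operatorname{Adv}(S\setminus A_l,d)+69\cdot2^{-\rho}.$$

*Proof.* Denote the maximum by $\alpha$, and put $\eta=2(z+1)\alpha+23\cdot2^{-\rho}$. Fix an $(S,d+z)$-test, and write its examples as $(a,b)\in\mathbb F^d\times\mathbb F^{z+1}$.

Let $\pi_0$ be its acceptance probability on uniform examples. For nonzero $w\in\mathbb F^{z+1}$, let $\pi_w$ be its acceptance probability when $y\in\mathbb F^d$ is uniform and the examples are independent and uniform subject to

$$\langle w,b\rangle=\langle y,a\rangle .$$

We first show that every $z$-dimensional subspace $W\subseteq\mathbb F^{z+1}$ satisfies

$$\left|\mathbb E_{w\in W\setminus\{0\}}\,\pi_w-\pi_0\right|\le\eta. \tag{7}$$

Let the rows of $Q\in\mathbb F^{z\times(z+1)}$ be a uniformly random ordered basis of $W$. Let $R_l$ be the preimage under $Q$ of the subspace $\widetilde R_l(\xi_l)$ from Lemma C.1. Let $P(\xi)$ be the acceptance probability under $\mathcal H_{\{0\}}$, averaged over $Q$. By Lemma D.4 and Theorem 6.3,

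$$\left|\mathbb E_{\nu_0}P-\mathbb E_{\nu_1}P\right|\le23\cdot2^{-\rho}.$$

Since $Q$ is surjective, $R=\sum_lR_l$ is the preimage of $\sum_l\widetilde R_l$. There are two cases.

- Under $\nu_0$, we have $R=\mathbb F^{z+1}$, so $\mathcal H_R$ is uniform. By Lemma D.3, $\mathbb E_{\nu_0}P$ is within $(z+1)\alpha$ of $\pi_0$.
- Under $\nu_1$, we have $\sum_l\widetilde R_l=\tilde w^\perp$ for a nonzero $\tilde w$ determined by $\xi$. Then $R=w^\perp$, where $w=Q^\top\tilde w$ is uniform in $W\setminus\{0\}$. The test accepts $\mathcal H_R$ with probability $\pi_w$, because $y=X^\top w$ is uniform. By Lemma D.3, $\mathbb E_{\nu_1}P$ is within $(z+1)\alpha$ of $\mathbb E_{w\in W\setminus\{0\}}\pi_w$.

This proves (7). Averaging over a uniform $W$ gives the same bound for the mean over all nonzero $w\in\mathbb F^{z+1}$. We also apply (7) to $W=\{w:w_{z+1}=0\}$ and subtract the two sums:

$$\Big|\sum_{w:\,w_{z+1}=1}(\pi_w-\pi_0)\Big|\le(2^{z+1}-1)\eta+(2^z-1)\eta\le3\cdot2^z\eta .$$

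When $w$ is uniform subject to $w_{z+1}=1$, the last coordinate of $b$ is a uniformly random parity of the other $d+z$ coordinates. This is distribution (1) in dimension $d+z$. So the advantage of the test is at most $3\eta$. ∎

*Proof of Theorem 6.1.* By averaging, we may fix the seed. Append one step that reads a new example, numbered $N+1$. At this step, compute the learner's guess from the features, and accept if it equals the label. On uniform examples, this test accepts with probability exactly $1/2$. It therefore suffices to prove $\operatorname{Adv}([N+1],n)\le2^{-\sqrt n}$.

*Parameters.* Set

$$k=\lceil\sqrt q\rceil,\qquad \Lambda=s+n\log n,\qquad B=2^{9k},\qquad \gamma=2^{-4k},\qquad h=\lceil\gamma^{-1}\ln N\rceil .$$

Then $h\le2^{4k}\log N$, and (3) says that

$$2^{18k}\sqrt\Lambda\,\log N\le n. \tag{8}$$

Let $\rho$ be the least multiple of $8^{k-1}$ that is at least $\sqrt{2B\Lambda}$. Then

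$$\rho^2\ge2sB,\qquad 2\sqrt\Lambda\le\rho\le2\sqrt{2B\Lambda}\le2^{6k}\sqrt\Lambda,\qquad z\le2^{13k}\sqrt\Lambda .$$

From (8), we obtain $B\le n/8$ and

$$\rho\le hz\le2^{17k}\sqrt\Lambda\,\log N\le n/4 .$$

*Induction.* Let $S_0$ be the set of indices that are read more than $q$ times, so $|S_0|\le n/8$. For $0\le t\le h$, put $d_t=n-(h-t)z\ge n/2$. We claim that

$$|S\setminus S_0|\le B(1-\gamma)^{-t}\quad\Longrightarrow\quad\operatorname{Adv}(S,d_t)\le(8z)^t\,2^{-\rho}. \tag{9}$$

If $|S\setminus S_0|\le B$, then $|S|\le n/4$. Lemma D.1 bounds the advantage by $2^{-n/4}\le2^{-\rho}$. In particular, (9) holds for $t=0$.

Otherwise $t\ge1$, and we apply Lemma D.2 to $S'=S\setminus S_0$. Each set $S\setminus A_l$ then satisfies the hypothesis of (9) at level $t-1$. By Lemma D.5 and $z\ge38$,

$$\operatorname{Adv}(S,d_t)\le\left(6(z+1)(8z)^{t-1}+69\right)2^{-\rho}\le(8z)^t\,2^{-\rho}.$$

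This proves (9).

*Conclusion.* We have $B(1-\gamma)^{-h}\ge Be^{\gamma h}\ge N+1$, so (9) applies to $S=[N+1]$ with $t=h$. Using $8z\le2n\le n^2$, then (8), and then $n\log n\le\Lambda$, we get

$$h\log(8z)\le2^{4k+1}\log N\,\log n\le\frac{n\log n}{\sqrt\Lambda}\le\sqrt\Lambda .$$

Therefore $\operatorname{Adv}([N+1],n)\le2^{\sqrt\Lambda-\rho}\le2^{-\sqrt\Lambda}\le2^{-\sqrt n}$. ∎

## E Particular Schedules

This section proves the three parts of Corollary 6.2.

### E.1 Passes in Arbitrary Orders

Take $q=\lfloor(\delta\log n/80)^2\rfloor$. For large $n$,

$$2^{36\lceil\sqrt q\rceil}(s+n\log n)\log^2N\le2^{36}n^{0.45\delta}\cdot2n^{2-\delta}\cdot n^{\delta/2}\le n^2 .$$

So (3) holds, and no learner with at most $q$ passes is successful.

### E.2 Sampling with Replacement

Take $q=\lceil6\tau+\log(nN)\rceil=o(\log^2n)$. A given example is drawn at least $q$ times with probability at most $(e\tau/q)^q\le2^{-q}$. So, with probability at least $1-1/n$, no example is drawn more than $q$ times.

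We apply Theorem 6.1 to each such schedule. If (3) holds, the learner is correct with probability at most $\frac12+2^{-\sqrt n}+\frac1n<\frac23$. A successful learner must therefore violate (3), which gives $s\ge n^{2-o(1)}$.

### E.3 Total Number of Reads

Take $q$ as in Section E.1, and suppose that $T\le qn/8$. Then at most $n/8$ examples are read more than $q$ times, so Assumption 4.2 holds.

After fixing the seed, discard the examples that are never read. At most $T\le2^{n^{\delta/4}}$ examples remain. The calculation in Section E.1 then shows that the learner is not successful. Hence $T>qn/8=\Omega(\delta^2n\log^2n)$. ∎
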